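\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\numberwithin{equation}{section}
\newcommand{\bg}{\bm\gamma}
\newcommand{\bth}{\bm\theta}
\newcommand{\ba}{\bm\alpha}
\newcommand{\bx}{\bm\xi}
\newcommand{\cT}{\mathcal T}
\newcommand{\uK}{\underline K}
\newcommand{\hd}[1]{\medskip\noindent{\bf #1}}
\newcommand{\pf}[1]{\medskip\noindent{\it #1}}

\begin{document}

\title{The Minimax Rate of Correlation-Ratio Transfer Learning in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Correlation-ratio transfer learning (Lin and Li, 2022) estimates a target regression coefficient from a small complete sample, a historical sample that lacks some covariates, and a dissimilar source. Its main theorem asserts asymptotic normality at a global rate set by the source size. We show that this assertion fails as stated, and we find the correct rate. With two or more missing covariates, we determine the minimax risk up to constants for every natural exponential family, all sample sizes and every level of correlation between the covariates. For uncorrelated covariates, the pooled-sample rate is attainable exactly when the response has finite Fisher information for location. Historical data never improve the rate exactly when the support of the response satisfies a M\"untz condition. Poisson and some gamma regressions lie in between, and we compute their rates. The optimal estimator is asymptotically normal. Even an exactly known correlation-ratio lets the source improve the minimax rate only when the target is Gaussian.
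\end{abstract}

\section{Introduction}

\subsection{Problem setup and article frame}

In data streams and medical studies, the list of recorded variables grows with time. A response $Y$ and permanent covariates $X$ have a long history, while emerging covariates $Z$ are seen only in a small recent sample. Lin and Li (2022) study a target generalized linear model (GLM) $Q$ with linear predictor $\bg^TX+\bth^TZ$. They observe $n_Q$ complete target records, $\widetilde n$ historical records of $(X,Y)$, and $n_P$ records from a source $P$ that need not resemble $Q$. They link the models by the correlation-ratio matrix
$$\Lambda=\mathrm{diag}\big(E[Y^PX^{jP}]/E[YX^{j}]\big),$$
which they estimate from historical data, and then maximize a joint likelihood.

Their main result (Theorem 3.3 and Corollary 3.4, with Theorem 3.1 for linear models) states that the resulting estimator is asymptotically normal. For weakly correlated $X$ and $Z$, the stated variance for $\bg$ has the global order $1/(n_P+n_Q)$, and all that is asked of $\widetilde n$ is that it diverge. The proof neglects the estimation error in the link, and the statement is false in this generality (Remark 3.3). This leaves open the question behind it:
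\begin{itemize}
\item {\it How accurately can $\bg$ be estimated from the three samples, and for which GLMs is a global rate possible?}
\end{itemize}
The answer depends on how well the natural parameter can be estimated, with little bias, from a single response. Put $m=n_Q+\widetilde n$ and $r=m/n_Q$. For uncorrelated $X$ and $Z$ and large $r$, we obtain the following minimax mean squared errors, whatever the value of $n_P$. Here $\ell$ is the length of the range of the linear predictor.

\begin{center}
\begin{tabular}{|l|l|}\hline
Target response & Order of the minimax risk for $\bg$\\ \hline
Gaussian, inverse Gaussian & $1/m$\\
Gamma, shape $\kappa>2$ & $1/m$\\
Gamma, shape $\kappa=2$ & $(\log\log r)/m$\\
Gamma, shape $\kappa<2$ & $(\log r)^{2-\kappa}/m$\\
Poisson & $n_Q^{-1}\{\tanh(\ell/4)\}^{(2+o(1))\log r/\log\log r}$\\
Bernoulli, binomial & $1/n_Q$\\ \hline
\end{tabular}
\end{center}

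Section 2 describes the models and the estimator. Section 3 gives the rates and the limit law. Section 4 treats partially linear targets, and Section 5 lists what remains open. Proofs are in the Appendix.

\subsection{Earlier results and related issues}

When source and target coefficients are close, transfer rates for GLMs are given by Tian and Feng (2023). Without closeness, the nearest literature concerns missing covariates and data fusion. Robins et al.\ (1994) give efficient estimators when the fraction of complete records stays positive. Chatterjee et al.\ (2016) and Hu et al.\ (2022) use a fixed set of external summaries. These results concern the variance at the scale $1/n_Q$.

Among recent works, Risebrow and Berrett (2026) obtain minimax rates for linear regression with blockwise missing covariates. They track the dimension, which we do not, and their loss involves the whole coefficient vector. Ray Choudhury et al.\ (2026) treat logistic regression with covariates missing at a common rate. Chen (2026) shows, in a parametric model for a tiny sample and a massive auxiliary one, that some parameters attain the pooled rate. We know of no earlier determination of the rate for $\bg$ in GLMs with $r$ unbounded and a nonparametric covariate law.

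Several of our tools are borrowed. Correcting a large-sample average by a complete-case average is the idea behind the augmented estimators of Robins et al.\ (1994). The unbiased estimator of a natural parameter is due to Stein (1981) and Hudson (1978). The duality between two-point lower bounds and bias--variance trade-offs comes from Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019); the last paper also evaluates such bounds by complex analysis. Polynomial approximation is used for related problems by Hengartner (1997) and Wu and Yang (2016). Our M\"untz argument follows the method of Luxemburg and Korevaar (1971).

\subsection{The models under study and main contributions}

We allow any canonical GLM as the target and assume nothing about its similarity to the source. The contributions are as follows.
\begin{itemize}
\item[(i)] One convex program gives the minimax risk up to constants (Theorem 3.1). Its new feature is that bias is measured by a modulus of continuity at the scale $n_Q^{-1/2}$. The dual solution is then a short-range coupling of linear predictors, which we realize as two GLMs with the same covariate law.
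\item[(ii)] We give necessary and sufficient conditions for the pooled rate and for the absence of any gain (Theorem 3.2). We compute the intermediate rates in the table (Theorem 3.3).
\item[(iii)] We also find the minimax risk when $\Lambda$ and the covariate law are known exactly. This identifies when a dissimilar source helps.
\item[(iv)] The optimal estimator is asymptotically normal, uniformly over the model, with all plug-in errors included (Theorem 3.5).
\end{itemize}

\section{Transformed-response estimators for GLMs}

\subsection{Models}

\subsubsection{GLMs}

Let $\nu$ be a known $\sigma$-finite measure on $\mathbb R$ that is not concentrated at a point, and set
$$G(t)=\log\int e^{ty}\nu(dy),\qquad F_t(dy)=e^{ty-G(t)}\nu(dy).$$
Write $E_t$ for expectation under $F_t$. Fix an interval $I=[t_0,t_1]$ of length $\ell>0$ in the interior of $\{G<\infty\}$. Let $\bar t$ be its midpoint and $M=\max(|t_0|,|t_1|)$. With $W=(X^T,Z^T)^T\in\mathbb R^{d_1+d_2}$ and $\ba=(\bg^T,\bth^T)^T$, the target model is
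$$Y\mid W\sim F_\eta,\qquad \eta=\ba^TW.$$
We call the target Gaussian if $\dot G$ is affine, that is, if the $F_t$ are normal laws. Put $\Sigma=E[XX^T]$ and $\Sigma_{XZ}=E[XZ^T]$. For $0\le\rho\le1$, the class $\mathcal Q(\rho)$ consists of all targets that satisfy
\begin{itemize}
\item[\it C0.] $\eta\in I$ and $\|W\|\le L$ almost surely; $\lambda_{\min}(E[WW^T])\ge L^{-2}$; $E[X]=0$; $E[YX^j]\ne0$ for all $j$; and $\|\Sigma_{XZ}\|_{\rm op}\le\rho$.
\end{itemize}
An intercept may be a coordinate of $Z$. The source class $\mathcal P$ consists of all laws of $(X^P,Y^P)\in\mathbb R^{d_1}\times\mathbb R$ with $E\|Y^PX^P\|^2\le L^2$ and $|E[Y^PX^{jP}]|\ge1/L$ for all $j$.

Throughout, $L$ is any constant above a threshold $L_0(I,d_1,d_2)$. The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $\nu,I,d_1,d_2,L$ unless stated otherwise.

\subsubsection{Data conditions}

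Let $(W_i,Y_i)$, $i\le m$, be i.i.d.\ from $Q$, with $Z_i$ observed only for $i\le n_Q$. Independently, we observe $n_P$ i.i.d.\ source records; this count includes any historical ones. Define
$$R(\rho)=\inf_{\widehat\bg}\ \sup_{P\in\mathcal P,\,Q\in\mathcal Q(\rho)}E\|\widehat\bg-\bg\|^2 .$$
The oracle risk $R^o(\rho)$ is defined in the same way, except that the estimator is also told $\Lambda$ and the law of $W$.

\subsection{Accurate relationships between the samples}

Let $\Pi=(F_{t_0}+F_{t_1})/2$. For functions of $y$, the symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Pi)$. For $\psi\in L^2(\Pi)$ put
$$b_\psi(t)=t-E_t\psi(Y),\qquad t\in I.$$

\hd{Lemma 2.1.} {\it Under C0, for every $\psi\in L^2(\Pi)$,
$$\bx:=\Sigma\bg+\Sigma_{XZ}\bth=E[X\psi(Y)]+E[X\{b_\psi(\eta)-b_\psi(t_0)\}].$$}

Indeed, both sides equal $E[X\eta]$, by conditioning on $W$ and using $E[X]=0$.

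\hd{Remark 2.1.} For $\psi(y)=y$, the first term on the right is $\Lambda^{-1}E[Y^PX^P]$, and the identity reduces to Lemma 2.1 of Lin and Li (2022). In general, the first term can be estimated from all $m$ records and the second from only $n_Q$. We therefore want $\psi$ to make $b_\psi$ nearly constant.

\medskip
Let $\epsilon=\ell/\sqrt{n_Q}$ and $\cT=\{(s,t)\in I^2:|t-s|\le\epsilon\}$. Write $\omega(f)=\sup_{\cT}|f(t)-f(s)|$. The central quantity is
\begin{equation}\label{K}
K=K(n_Q,m)=\inf_{\psi\in L^2(\Pi)}\Big\{\omega(b_\psi)^2+\frac{\|\psi\|^2}{m}\Big\}.
\end{equation}
By Lemma A.1 there is a unique minimizer $\psi^*$. It depends only on $\nu,I,n_Q,m$. We write $b=b_{\psi^*}$.

\subsection{The estimators}

Continue $G|_I$ quadratically to a $C^2$ function $\bar G$ on $\mathbb R$. The pilot estimator $\widetilde\ba=(\widetilde\bg^T,\widetilde\bth{}^T)^T$ minimizes
$$\sum_{i\le n_Q}\{\bar G(\bm a^TW_i)-Y_i\bm a^TW_i\}\quad\text{over }\|\bm a\|\le LM+1.$$
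Extend the derivative $b'$ to $\mathbb R$ by repeated even reflection at the ends of $I$, and put $\bar b(t)=\int_{t_0}^tb'$. Let $\widehat\Sigma$ be $m^{-1}\sum_{i\le m}X_iX_i^T$ with every eigenvalue below $1/(2L^2)$ raised to that value. Our estimator is
\begin{equation}\label{est}
\widehat\bg=\widehat\Sigma^{-1}\widehat\bx,\qquad
\widehat\bx=\frac1m\sum_{i\le m}X_i\psi^*(Y_i)+\frac1{n_Q}\sum_{i\le n_Q}X_i\,\bar b(\widetilde\ba^TW_i).
\end{equation}
The historical records enter only through the sums of $X_i\psi^*(Y_i)$ and $X_iX_i^T$.

\section{Minimax rates, asymptotic properties and key conditions}

The main theorem holds for all sample sizes.

\hd{Theorem 3.1.} {\it Let $d_2\ge2$. For all $n_Q\ge1$, $\widetilde n\ge0$, $n_P\ge0$ and $\rho\in[0,1]$,
\begin{align}
R(\rho)&\asymp K+\min(\rho^2,1/n_Q),\label{R}\\
R^o(\rho)&\asymp\frac{\rho^2}{n_Q}+\begin{cases}1/(m+n_P)&\text{if the target is Gaussian},\\ K&\text{otherwise.}\end{cases}\label{Ro}
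\end{align}
The rate \eqref{R} is attained by $\widehat\bg$ if $\rho^2\le1/n_Q$, and by $\widetilde\bg$ otherwise. The upper bounds also hold for $d_2=1$.}

\hd{Remark 3.1.} (i) The lower bound in \eqref{R} holds for each fixed source, even a fully known one. When $\Lambda$ has to be estimated, any gain in rate thus comes from the historical target records.

(ii) By \eqref{Ro}, a dissimilar source does improve the rate when $\Lambda$ is known, but only for Gaussian targets.

\medskip
The order of $K$ is governed by two key conditions.
\begin{itemize}
\item[\it C1.] $\nu$ has a Lebesgue density $h$ that is locally absolutely continuous on all of $\mathbb R$, and $\psi_0=-h'/h\in L^2(\Pi)$.
\item[\it C2.] $\sum_{y\in\mathrm{supp}\,\nu}(1+|y|)^{-1}<\infty$.
\end{itemize}
Condition C1 says that each $F_t$, $t\in I$, has finite Fisher information for location. It holds for Gaussian and inverse Gaussian responses, and for gamma responses of shape above 2. Condition C2 holds for every response with finitely many values.

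\hd{Theorem 3.2.} {\it (1) If C1 holds, then $K\asymp1/m$. Otherwise $mK\to\infty$ as $r\to\infty$.

\noindent(2) If C2 holds, then $K\asymp1/n_Q$. Otherwise $n_QK\to0$ as $r\to\infty$.

\noindent Both limits are uniform in $n_Q$.}

\hd{Theorem 3.3.} {\it (1) For the Poisson family, as $r\to\infty$ and uniformly in $n_Q$,
\begin{equation}\label{pois}
\log(n_QK)=-\{2\log\coth(\ell/4)+o(1)\}\frac{\log r}{\log\log r}.
\end{equation}
(2) For the gamma family with shape $\kappa>0$, and all $m\ge n_Q$,
$$K\asymp\frac1m\sum_{1\le j\le 1+\log r}j^{1-\kappa}.$$}

These explicit rates remain valid with a single emerging covariate.

\hd{Corollary 3.4.} {\it Let $d_2\ge1$. Then \eqref{R} holds under C1, under C2, and for every gamma family. For the Poisson family, \eqref{pois} holds with $R(0)$ in place of $K$. If C1 fails for some compact interval in the interior of $I$, as it does for every discrete response, then $mR(\rho)\to\infty$ as $r\to\infty$.}

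\hd{Remark 3.2.} Let $d_2\ge2$.

(i) Along any sequence with $r\to\infty$, we have $R(\rho)=O(1/m)$ if and only if C1 holds and $\rho^2=O(1/m)$.

(ii) Let $\tau=n_Q/n_P\to0$. The order $1/(n_P+n_Q)$ stated by Lin and Li is attainable over $\mathcal Q(\rho)$ if and only if $\rho^2=O(1/n_P)$ and $n_QK=O(\tau)$. Under C1, the latter means $\widetilde n\gtrsim n_P$. For exponential responses it means $\widetilde n\gtrsim n_P\log(1/\tau)$. For Poisson responses, $r$ must exceed every power of $1/\tau$. For logistic regression, no $\widetilde n$ suffices.

(iii) Zero correlation is weaker than independence, and the lower bounds use the difference. In Poisson regression, for instance, omitting an independent $Z$ changes only the intercept of the mean (Gail et al., 1984).

\medskip
We turn to the limit law. Let $J=E[\ddot G(\eta)WW^T]$ and define
\begin{align*}
\phi_1&=\Sigma^{-1}X\{\psi^*(Y)-\bg^TX\},\\
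\phi_2&=\Sigma^{-1}\big[X\bar b(\eta)+E\{XW^Tb'(\eta)\}J^{-1}W\{Y-\dot G(\eta)\}\big],\\
V&=\frac{Var[\phi_1]+Cov[\phi_1,\phi_2]+Cov[\phi_2,\phi_1]}{m}+\frac{Var[\phi_2]}{n_Q}.
\end{align*}

\hd{Theorem 3.5.} {\it Let $d_2\ge1$, $n_Q\to\infty$, $\log r=o(n_Q^{1/4})$ and $\rho^2=o(K)$. Then, uniformly over $\mathcal Q(\rho)$, we have $V=O(K)$, and the bounded-Lipschitz distance between the law of $K^{-1/2}(\widehat\bg-\bg)$ and $N(0,V/K)$ tends to zero.}

\medskip
The theorem covers every exponential family, and $\widetilde n$ may grow faster than any power of $n_Q$.

\hd{Remark 3.3.} Theorem 3.3 of Lin and Li (2022) fails even at fixed parameters. Take two logistic models with $d_1=1$, $X^P\sim N(0,1)$, a fixed nonzero source coefficient, and a fixed bounded nondegenerate law of $W$. Let $\ba$ range over a small ball on whose closure $E[YX]\ne0$. Let both historical samples have size $n_Q$, and let the current source sample have size $kn_Q$ for a fixed integer $k$.

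The data are a function of $n_Q$ i.i.d.\ blocks, each made of two complete target records and $k+1$ source records. A block has Fisher information $2J$ for $\ba$. By the almost-everywhere convolution theorem (van der Vaart, 1998, Theorem 8.9), if $\sqrt{n_Q}(\widehat\ba-\ba)\to_dN(0,\Omega)$ for every $\ba$, then $\Omega\succeq(2J)^{-1}$ for almost every $\ba$. Their theorem asserts, in their notation, that
$$\Omega^{-1}=kw_P\,\dot{\bm s}^T\Sigma^P\dot{\bm s}+w_Q\Sigma^Q,$$
where $\dot{\bm s}$ is a nonzero multiple of $E[\ddot G(\eta)XW^T]$. This is a contradiction for large $k$. The same argument applies to their Theorem 3.1(3).

\section{Extension to generalized partially linear models}

Under C1 we have $b_{\psi_0}=0$, as the proof of Theorem 3.2 shows. With $\psi_0$ in place of $\psi^*$, the correction term in \eqref{est} vanishes, so the effect of $Z$ need not be modelled.

\hd{Proposition 4.1.} {\it Assume C1 and $Y\mid W\sim F_\eta$ with $\eta=\bg^TX+\varphi(Z)\in I$, where $\varphi$ is measurable. Suppose that $X$ is bounded, $\Sigma$ is invertible and $E[X\varphi(Z)]=0$. Let $\widehat\bg_0$ be the least squares coefficient of $\psi_0(Y_i)$ on $X_i$, $i\le m$. Then, as $m\to\infty$ and for any $n_Q$,
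$$\sqrt m(\widehat\bg_0-\bg)\to_dN\big(0,\ \Sigma^{-1}E[XX^T\{\psi_0(Y)-\bg^TX\}^2]\Sigma^{-1}\big).$$}

\section{Conclusions and future works}

The rate for $\bg$ is determined by the program \eqref{K} and by the correlation between permanent and emerging covariates. A dissimilar source improves it only when $\Lambda$ is known and the target is Gaussian.

Our results assume fixed dimension, bounded covariates and known dispersion, and they do not give sharp constants. The choice between $\widehat\bg$ and $\widetilde\bg$ uses the bound $\rho$. For $d_2=1$, we have not proved the lower bound in \eqref{Ro}, nor the one in \eqref{R} beyond what Corollary 3.4 states. It would also be of interest to classify the families when $X$ and $Z$ are independent.

\section*{References}
\begin{description}
\item Chatterjee, N., Chen, Y.-H., Maas, P. and Carroll, R. J. (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. {\it J. Amer. Statist. Assoc.}, {\bf 111}, 107--117.
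\item Chen, Y.-C. (2026). On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. {\it Ann. Statist.}, {\bf 19}, 633--667.
\item Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. {\it Biometrika}, {\bf 71}, 431--444.
\item Hengartner, N. W. (1997). Adaptive demixing in Poisson mixture models. {\it Ann. Statist.}, {\bf 25}, 917--928.
\item Hu, W., Wang, R., Li, W. and Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.
\item Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. {\it Ann. Statist.}, {\bf 6}, 473--484.
\item Juditsky, A. B. and Nemirovski, A. S. (2009). Nonparametric estimation by convex programming. {\it Ann. Statist.}, {\bf 37}, 2278--2300.
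\item Lin, L. and Li, W. (2022). A correlation-ratio transfer learning and variational Stein's paradox. arXiv:2206.06086.
\item Luxemburg, W. A. J. and Korevaar, J. (1971). Entire functions and M\"untz--Sz\'asz type approximation. {\it Trans. Amer. Math. Soc.}, {\bf 157}, 23--37.
\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Ray Choudhury, J., Verchand, K. A., Samworth, R. J. and Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.
\item Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.
\item Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. {\it J. Amer. Statist. Assoc.}, {\bf 89}, 846--866.
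\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. {\it Ann. Statist.}, {\bf 9}, 1135--1151.
\item Szeg\H o, G. (1975). {\it Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\item Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. {\it J. Amer. Statist. Assoc.}, {\bf 118}, 2684--2697.
\item Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\item Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. {\it IEEE Trans. Inform. Theory}, {\bf 62}, 3702--3720.
\end{description}

\appendix
\section{Appendix}

\subsection{Preliminary facts}

Let $p_t=dF_t/d\Pi$. Since $e^{ty}\le e^{t_0y}+e^{t_1y}$, for $t\in I$ we have
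\begin{equation}\label{pt}
p_t\le C,\quad \partial_tp_t(y)=\{y-\dot G(t)\}p_t(y),\quad E_t\psi=\langle\psi,p_t\rangle,\quad E_t\psi^2\le C\|\psi\|^2 .
\end{equation}
The $F_t$ have uniformly exponential tails, because $I$ lies in the interior of $\{G<\infty\}$. For functions of $t$, the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken over $I$. Cutting $I$ into $\lceil\sqrt{n_Q}\rceil$ equal pieces gives
\begin{equation}\label{osc}
\|f-f(t_0)\|_\infty\le2\sqrt{n_Q}\,\omega(f).
\end{equation}
We shall bound $K$ from below through
$$\uK=\uK(I)=\inf_{\psi\in L^2(\Pi),\,a\in\mathbb R}\Big\{\frac{\|b_\psi-a\|_1^2}{n_Q}+\frac{\|\psi\|^2}m\Big\}.$$
For every $\psi$,
\begin{equation}\label{basic}
c/m\le\uK\le CK,\qquad n_QK\le\ell^2\|b_\psi'\|_\infty^2+\|\psi\|^2/r .
\end{equation}
The first inequality holds because $\ell^2/4\le\int_I|t-a|\,dt\le\|b_\psi-a\|_1+C\|\psi\|$. The second follows from \eqref{osc}, and the third from the mean value theorem. Taking $\psi=0$ gives $K\le\ell^2/n_Q$.

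We use Le Cam's two-point bound in the following form (Tsybakov, 2009, Sections 2.2 and 2.4). If two laws of the data have Hellinger affinity $A$ and parameters $\bg^\pm$, then the minimax risk is at least $A^2\|\bg^+-\bg^-\|^2/16$. The affinity is multiplicative over independent observations. It equals $1-H^2/2$, where $H$ is the Hellinger distance. Moreover $A^2\ge e^{-KL}$ and $KL\le\chi^2$.

For a finite nonnegative measure $\lambda$ on $\cT$, write
$$\lambda[f]=\int\{f(t)-f(s)\}\,\lambda(ds,dt),\qquad g_\lambda=\int(p_t-p_s)\,\lambda(ds,dt),$$
and let $\iota(t)=t$. Then $\lambda[\iota]=\lambda[b_\psi]+\langle\psi,g_\lambda\rangle$ for every $\psi$.

\hd{Lemma A.1.} {\it (1) There is a measure $\lambda^*$ with $\lambda^*[\iota]=\lambda^*(\cT)^2+m\|g_{\lambda^*}\|^2=K$. The unique minimizer in \eqref{K} is $\psi^*=mg_{\lambda^*}$.

\noindent(2) There is a measure $\lambda_1$ with $\lambda_1(\cT)\le C$, $\lambda_1[\iota]=\sqrt K$ and $\|g_{\lambda_1}\|\le C/\sqrt m$. If the target is not Gaussian, we can also require $\lambda_1[\dot G]=0$.}

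\pf{Proof.} (1) Let $\mathcal D(\lambda)=2\lambda[\iota]-\lambda(\cT)^2-m\|g_\lambda\|^2$. For every $\psi$,
$$2\lambda[\iota]\le\omega(b_\psi)^2+\lambda(\cT)^2+\|\psi\|^2/m+m\|g_\lambda\|^2,$$
so $\mathcal D\le K$. The map $t\mapsto p_t$ is continuous into $L^2(\Pi)$, so $\mathcal D$ is weakly continuous. It vanishes at $0$ and is negative when $\lambda(\cT)>2\epsilon$. As $\cT$ is compact, a maximizer $\lambda^*$ exists. Put $\psi^*=mg_{\lambda^*}$.

Adding mass at a point $(s,t)\in\cT$ cannot increase $\mathcal D$. Differentiating gives $b_{\psi^*}(t)-b_{\psi^*}(s)\le\lambda^*(\cT)$. Since $\cT$ is symmetric, $\omega(b_{\psi^*})\le\lambda^*(\cT)$. Rescaling $\lambda^*$ cannot increase $\mathcal D$ either, so
$$\lambda^*[\iota]=\lambda^*(\cT)^2+m\|g_{\lambda^*}\|^2=\mathcal D(\lambda^*).$$
Hence $K\le\omega(b_{\psi^*})^2+\|\psi^*\|^2/m\le\mathcal D(\lambda^*)\le K$. Uniqueness follows from strict convexity.

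(2) The measure $\lambda=\lambda^*/\sqrt K$ has the first three properties. Also $\delta:=\lambda[\dot G]=\langle y,g_\lambda\rangle$ satisfies $|\delta|\le C/\sqrt m$. If $\dot G$ is not affine, then by analyticity it is not affine on $I$. We can therefore fix two pairs $(s_i,s_i')\in I^2$ for which the vectors $\bm v_i=(s_i'-s_i,\ \dot G(s_i')-\dot G(s_i))$ are linearly independent.

Write $(0,-\delta)=a_1\bm v_1+a_2\bm v_2$. After reversing pairs if necessary, $0\le a_i\le C/\sqrt m$. Go from $s_i$ to $s_i'$ in $\lceil\sqrt{n_Q}\rceil$ equal steps. Each step is a point of $\cT$, and we add mass $a_i$ to $\lambda$ at each of them. The added mass is at most $C\sqrt{n_Q/m}\le C$. By telescoping, $\lambda[\iota]$ is unchanged, $\lambda[\dot G]$ becomes zero, and $g_\lambda$ changes by at most $C/\sqrt m$ in norm. $\square$

\hd{Lemma A.2.} {\it Let $\bm S=n_Q^{-1}\sum_{i\le n_Q}W_i\{Y_i-\dot G(\eta_i)\}$. Uniformly over $\mathcal Q(1)$, we have $E\|\widetilde\ba-\ba\|^2\le C/n_Q$ and $\widetilde\ba-\ba=J^{-1}\bm S+O_p(1/n_Q)$.}

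\pf{Proof.} Condition C0 gives $\|\ba\|\le LM$. The function $\bar G''$ is Lipschitz and lies in $[c,C]$. By Chebyshev's inequality, outside an event of probability $C/n_Q$, the sample second moment of $W$ has smallest eigenvalue at least $1/(2L^2)$. The averaged criterion is then $c$-strongly convex with gradient $-\bm S$ at $\ba$, so $\|\widetilde\ba-\ba\|\le C\|\bm S\|$. On the exceptional event the error is bounded. Since $E\|\bm S\|^2\le C/n_Q$, the first claim follows.

With probability tending to one, $\widetilde\ba$ is an interior point and the gradient vanishes there. The Hessian is $J+O_p(n_Q^{-1/2})$ on the segment from $\ba$ to $\widetilde\ba$, which gives the second claim. $\square$

\subsection{Proof of Theorem 3.1}

\pf{Upper bounds.} We first show that $E\|\widehat\bx-\bx\|^2\le CK$. With $\ba$ in place of $\widetilde\ba$, the statistic $\widehat\bx$ is unbiased by Lemma 2.1. By \eqref{pt} and \eqref{osc}, its two averages have variances at most $C\|\psi^*\|^2/m$ and $C\omega(b)^2$.

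An interval of length at most $\epsilon$ is covered by two reflected copies of $I$. Hence
$$|\bar b(t)-\bar b(s)|\le2\omega(b)(1+|t-s|/\epsilon)\quad\text{for all real }s,t.$$
Substituting $\widetilde\ba$ thus changes the statistic by at most $C\omega(b)(1+\sqrt{n_Q}\|\widetilde\ba-\ba\|)$. Lemma A.2 now gives the claim.

Raising the eigenvalues is the Frobenius projection onto a convex set that contains $\Sigma$. So $E\|\widehat\Sigma-\Sigma\|^2\le C/m\le CK$. The identity
$$\widehat\bg-\bg=\widehat\Sigma^{-1}\{(\widehat\bx-\bx)+(\Sigma-\widehat\Sigma)\bg+\Sigma_{XZ}\bth\}$$
shows that $\widehat\bg$ has risk at most $C(K+\rho^2)$. Together with Lemma A.2, this gives the upper bound in \eqref{R}.

The oracle can use $\Sigma^{-1}(\widehat\bx-\Sigma_{XZ}\widetilde\bth)$, whose risk is at most $C(K+\rho^2/n_Q)$. Suppose that the target is Gaussian with variance $\sigma^2$. An affine $\psi$ then has $b_\psi=0$, so $K\asymp1/m$. Also $\bx=\sigma^{-2}\Lambda^{-1}E[Y^PX^P]$ with $\|\Lambda^{-1}\|\le C$. If $n_P>m$, replace $\widehat\bx$ by the sample version of this formula, whose risk is at most $C/n_P$. This gives the upper bound in \eqref{Ro}.

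\pf{Conventions for the lower bounds.} We build two pairs of hypotheses. In both, $X$ has independent uniform signs as coordinates. Unspecified coordinates of $Z$ are further independent signs with coefficient zero. We write $\bm e_1$ for the first unit vector, $\bm1$ for the vector of ones, and $c_0$ for a small constant.

In both pairs, $Z$ is bounded and $\lambda_{\min}(Var[Z|X])\ge c$, with constants depending only on $I,d_1,d_2$. Then $E(\bm u^TX+\bm v^TZ)^2$ is at least $c\|\bm v\|^2$, and also at least $\|\bm u\|^2/2-C\|\bm v\|^2$. So the norm and eigenvalue requirements of C0 hold once $L_0$ is large enough.

\pf{First pair ($d_2\ge2$).} Let $\lambda=c_0\lambda_1$, with $\lambda(\cT)\le1/2$. Put $\zeta=\bar t+\ell\,\bm1^TX/(2d_1)\in I$. Given $X$, draw $(U,U')$ from the probability measure that adds to $\lambda$ the mass $\beta=\{1-\lambda(\cT)\}/5\ge1/10$ at each of
$$(t_0,t_0),\quad(t_1,t_1),\quad(t_0,t_0+\epsilon),\quad(t_0+\epsilon,t_0),\quad(\zeta,\zeta).$$
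Let $S=(U+U')/2$ and $D=(U'-U)/2$. Then $D$ is independent of $X$, $|D|\le\epsilon/2$, and $\Delta:=E[D]=\lambda[\iota]/2$. With $\bg_0=E[XS]$, set
\begin{align*}
&Z^1=S-\bg_0^TX,&& Z^2=X^1\{(D-\Delta)/\epsilon-\rho\},\\
&\bg^\pm=\bg_0\pm(\Delta+\rho\epsilon)\bm e_1,&&\bth^\pm=(1,\pm\epsilon,0,\dots,0)^T.
\end{align*}
The law of $W$ is the same under both hypotheses, and
$$\eta^\pm=S\pm X^1D\in\{U,U'\}\subset I.$$

We check the rest of C0. We have $E[XZ^1]=0$ and $E[XZ^2]=-\rho\bm e_1$. Given $X$, the vector $(S,D/\epsilon)$ takes each of the values $(t_0,0)$, $(t_1,0)$ and $(t_0+\epsilon/2,\pm1/2)$ with probability at least $1/10$. So $a_1S+a_2D/\epsilon$ has conditional variance at least $\max(a_1^2\ell^2,a_2^2)/20$, which bounds $Var[Z|X]$ from below. Finally,
\begin{equation}\label{xy}
E^\pm[YX]=c_1\bm1\pm\tfrac12\lambda[\dot G]\bm e_1,\qquad c_1=\beta E[X^1\dot G(\zeta)]\ge c,
\end{equation}
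because $\dot G$ is strictly increasing. For small $c_0$ we have $|\lambda[\dot G]|\le c_1$. Both targets thus lie in $\mathcal Q(\rho)$.

Since $|\eta^+-\eta^-|\le\epsilon$, a complete record has $KL\le\epsilon^2\max_I\ddot G/2\le C/n_Q$. For a historical record, both conditional $\Pi$-densities of $Y$ given $X$ are at least $(p_{t_0}+p_{t_1})/10=1/5$. Their difference is $X^1g_\lambda$, because the added mass is invariant under exchanging $U$ and $U'$. So a historical record has $KL\le5\|g_\lambda\|^2\le C/m$. With the same source under both hypotheses, the total divergence is bounded, and
$$R(\rho)\ge c(\Delta+\rho\epsilon)^2\ge c(K+\rho^2/n_Q).$$

If the target is not Gaussian, then $\lambda[\dot G]=0$, and by \eqref{xy} the two hypotheses share $\Lambda$. The same bound therefore holds for $R^o(\rho)$.

If the target is Gaussian, take instead $\lambda=c_0\{m/(m+n_P)\}^{1/2}\lambda_1$. Then $\Delta^2\asymp1/(m+n_P)$ and $\lambda[\dot G]=2\sigma^2\Delta$. Let $P^\pm$ be linear models with standard normal covariates and errors, and with coefficients $E^\pm[YX]/c_1\in[1/2,3/2]^{d_1}$. They belong to $\mathcal P$ for large $L_0$, and every diagonal entry of $\Lambda$ equals $1/c_1$ under both hypotheses. The source sample adds at most $Cn_P\Delta^2\le C$ to the divergence. This proves \eqref{Ro}.

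\pf{Second pair ($d_2\ge1$).} Fix a nondegenerate compact interval $I'$ in the interior of $I$, with associated $\Pi'$ and $p_t'=dF_t/d\Pi'$. We prove that
\begin{equation}\label{low2}
R(\rho)\ge c\{\uK(I')+\min(\rho^2,1/n_Q)\},
\end{equation}
where constants, apart from $L_0$, may now depend on $I'$. Together with the first pair, this proves \eqref{R}.

Give $L^1(I')\times L^2(\Pi')$ the norm $(\|f\|_1^2/n_Q+\|\psi\|^2/m)^{1/2}$. Then $\uK(I')^{1/2}$ is the distance from $(\iota,0)$ to the subspace of pairs $(t\mapsto E_t\psi+a,\ \psi)$. The Hahn--Banach theorem gives a function $v$, zero outside $I'$, with
$$|v|\le n_Q^{-1/2},\quad\int v\,dt=0,\quad\Big\|\int v\,p_t'\,dt\Big\|_{L^2(\Pi')}\le m^{-1/2},\quad\int tv\,dt=\uK(I')^{1/2}.$$
Let $f_0$ be the probability density on $I$ proportional to $(t-t_0)^2(t_1-t)^2$, and put
$$f(t|X)=f_0(t)\Big\{1+\frac{(t-\bar t)\bm1^TX}{d_1\ell}\Big\},\qquad f^\pm=f\pm c_0X^1v.$$
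For small $c_0$ these are densities with $f^\pm\ge f_0/4$. Let $\bg_0$ be the value of $E[X\eta]$ when $\eta|X\sim f$. Under hypothesis $\pm$, draw $\eta|X\sim f^\pm$ and set
$$\bg^\pm=\bg_0\pm\Delta\bm e_1,\qquad Z^1=\eta-(\bg^\pm)^TX,\qquad\bth=\bm e_1,$$
where now $\Delta=c_0\{\uK(I')^{1/2}+\min(\rho,n_Q^{-1/2})\}\le\min(1,Cc_0/\sqrt{n_Q})$.

Then $\|E[XZ^1]\|\le c_0\rho$ and $Var[Z^1|X]\ge c$. Each $E[YX^j]$ is within $Cc_0$ of $(d_1\ell)^{-1}\int(t-\bar t)\dot Gf_0\,dt>0$. So both targets lie in $\mathcal Q(\rho)$.

A complete record is equivalent to $(X,\eta\mp\Delta X^1,Y)$. Replacing $f^\pm$ by $f$ moves its law by Hellinger distance at most $Cc_0/\sqrt{n_Q}$. The map $t\mapsto\{f(t|X)p_t\}^{1/2}\in L^2(\Pi)$, extended by zero outside $I$, is Lipschitz. Indeed, $\sqrt f$ is Lipschitz and vanishes at the ends of $I$, and $\|\partial_t\sqrt{p_t}\|^2=\ddot G(t)/4$. Removing the shift $\Delta X^1$ thus costs at most $C\Delta$. For small $c_0$, the two laws of a complete record have $H^2\le1/n_Q$, and the complete samples have affinity at least $1/2$.

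By convexity, the average of $e^{ty}$ over a short interval centred at an endpoint of $I'$ is at least its value at that endpoint. Hence $\int f^\pm F_t\,dt\ge c\,\Pi'$, and a historical record has $\chi^2\le C/m$. With a common source, the two-point bound gives \eqref{low2}. $\square$

\subsection{Proofs of Theorems 3.2 and 3.3 and Corollary 3.4}

Every lower bound in this subsection is proved for $\uK$, which suffices by \eqref{basic}. For this purpose we fix a pair $(\psi,a)$ such that $f=b_\psi-a$ satisfies
\begin{equation}\label{near}
\|f\|_1^2\le2n_Q\uK,\qquad\|\psi\|^2\le2m\uK .
\end{equation}
Since $n_Q\uK\le C$, we have $|a|\le C(1+\|\psi\|)$.

\pf{Proof of Theorem 3.2(1).} Under C1, the Lebesgue density of $F_t$ has the integrable derivative $(t-\psi_0)h\,e^{ty-G(t)}$. The integral of this derivative is zero, so $E_t\psi_0=t$. Thus $K\le\|\psi_0\|^2/m$, and \eqref{basic} gives the matching bound.

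Conversely, suppose that $m\uK$ is bounded along a sequence with $r\to\infty$. In \eqref{near}, $\psi$ and $a$ are then bounded and $\|f\|_1\to0$. A weak limit point $\chi\in L^2(\Pi)$ of $\psi+a$ satisfies $E_t\chi=t$ on $I$, by Fatou's lemma and continuity in $t$. By analytic continuation,
$$\int\chi(y)e^{zy}\nu(dy)=z\int e^{zy}\nu(dy),\qquad t_0<\mathrm{Re}\,z<t_1.$$
Fix an interior $t$ and take $z=t+ix$. Uniqueness of Fourier transforms shows that the distributional derivative of the measure $F_t$ is the finite signed measure $(t-\chi)F_t$. So $F_t$ has a density of bounded variation. Its derivative $(t-\chi)F_t$ is then an integrable function, so the density is absolutely continuous. Hence $\nu$ has a locally absolutely continuous density $h$ with $h'=-\chi h$. This is C1. $\square$

\pf{Proof of Theorem 3.2(2).} Suppose that C2 fails. We claim that the functions $\frac{d}{dt}E_t\psi$, with $\psi$ bounded, are dense in $C(I)$. Granting this, a fixed $\psi$ makes $\|b_\psi'\|_\infty$ as small as we wish, and \eqref{basic} gives $n_QK\to0$.

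Let a finite signed measure $\mu$ on $I$ annihilate all these functions. By Fubini's theorem and continuity, the entire function
$$N(z)=\int_I\frac{d}{dt}\big(e^{tz-G(t)}\big)\,\mu(dt)$$
vanishes on the support of $\nu$. The functions $N(\pm z)e^{-Mz}/(1+z)$ are bounded on the right half-plane. If $N\not\equiv0$, their zeros there satisfy Blaschke's condition $\sum\mathrm{Re}\,z/(1+|z|^2)<\infty$, and $N$ has finitely many zeros in $[-1,1]$. This would imply C2, so $N\equiv0$. Differentiating at $z=0$ shows that $\mu$ annihilates $(t^je^{-G})'$ for all $j\ge0$. The span of the $t^je^{-G}$ is dense in $C^1(I)$, so $\mu=0$. The claim follows.

Now assume C2, and list the support as $y_0,y_1,\dots$. Choose $k\ge1$ such that $y_j\neq0$ for $j\ge k$ and $\sum_{j\ge k}4/|y_j|<\ell/4$. Put $\delta=\ell/\{4(2k+1)\}$, $\mathrm{sh}(z)=z^{-1}\sinh z$ and
$$\Phi(z)=e^{\bar tz}\,\mathrm{sh}(\delta z)^{2k+1}(z-y_0)\prod_{1\le j<k}(z-y_j)^2\prod_{j\ge k}\Big\{\Big(1-\frac z{y_j}\Big)\mathrm{sh}\Big(\frac{2z}{y_j}\Big)\Big\}^2 .$$
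The product converges locally uniformly. We have $(1+x^2)\sin^2(2x)\le4x^2$ for real $x$; this is clear for $|x|\ge1$ and follows from $|\tan x|\ge|x|$ otherwise. So each factor in braces has modulus at most 1 on the imaginary axis. The partial products are therefore bounded there by a common multiple of $(1+|z|)^{-2}$.

The function $\mathrm{sh}(\delta z)$ is the Laplace transform of the uniform law on $[-\delta,\delta]$, and multiplication by $z$ corresponds to differentiation. Each partial product is thus the Laplace transform of a real continuous function supported in $I$. By Fourier inversion and dominated convergence, $\Phi(z)=\int_Ie^{tz}\varphi(t)\,dt$ for a continuous $\varphi$.

Now $\Phi$ has a simple zero at $y_0$ and a double zero at every other $y_j$. For $w=\varphi e^G$ we obtain
$$\int w\,(E_t\psi+a)\,dt=\sum_j\nu\{y_j\}\{\psi(y_j)+a\}\Phi(y_j)=0,\qquad\int tw\,dt=\nu\{y_0\}\Phi'(y_0)\ne0 .$$
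Thus $\|f\|_1\ge|\int tw\,dt|/\|w\|_\infty\ge c$, and $\uK\ge c/n_Q$. The bound $K\le\ell^2/n_Q$ completes the proof. $\square$

\pf{Proof of Theorem 3.3.} In both families $Y\ge0$, so $\|\psi\|^2\asymp E_{t_1}\psi^2$. The generating functions of the Charlier and Laguerre polynomials (Szeg\H o, 1975, Sections 2.81 and 5.1) give $dF_t/dF_{t_1}=\sum_{j\ge0}u^j\Psi_j$. Here $(\Psi_j)$ is a complete orthogonal system in $L^2(F_{t_1})$ with squared norms $w_j$, and
\begin{align*}
\text{Poisson:}\quad&u=e^t-e^{t_1},&&w_j=e^{-jt_1}/j!;\\
\text{gamma:}\quad&u=1-t_1/t,&&w_j=\frac{\Gamma(\kappa+j)}{\Gamma(\kappa)\,j!}\asymp(1+j)^{\kappa-1}.
\end{align*}
Writing $\psi=\sum_ja_j\Psi_j/w_j$, we get
\begin{equation}\label{series}
E_t\psi=\sum_ja_ju^j,\qquad\|\psi\|^2\asymp\sum_ja_j^2/w_j .
\end{equation}

(1) Put $q=\tanh(\ell/4)$. Parametrize $I$ by $e^t=\frac12(e^{t_1}+e^{t_0})+\frac12(e^{t_1}-e^{t_0})\cos\vartheta$ with $\vartheta\in[0,\pi]$. Then $e^t$ is a constant multiple of $|1+qe^{i\vartheta}|^2$, so
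\begin{equation}\label{cheb}
t=\text{const}-2\sum_{j\ge1}\frac{(-q)^j}j\cos j\vartheta .
\end{equation}
Here $\cos j\vartheta$ is a rescaled Chebyshev polynomial of degree $j$ in $u$. Its coefficients are at most $C^j$ in modulus, and its derivative in $t$ is at most $Cj^2$ on $I$.

For the upper bound, choose $\psi$ so that $E_t\psi$ is the series \eqref{cheb} truncated at $k\ge1$. By \eqref{basic} and \eqref{series},
$$n_QK\le Ck^2q^{2k}+C^kk!/r.$$
Fix $\delta\in(0,1)$ and take $k=\lfloor(1-\delta)\log r/\log\log r\rfloor$. The second term is $r^{-\delta+o(1)}$, which is negligible compared with the first.

For the lower bound, take $k=\lceil(1+\delta)\log r/\log\log r\rceil$ and use the pair in \eqref{near}, for which $\|\psi\|^2\le Cr$. By the Cauchy--Schwarz inequality, on $I$ we have
$$\Big|\sum_{j>k}a_ju^j\Big|\le(rC^k/k!)^{1/2}=r^{-\delta/2+o(1)}=o(q^k/k).$$
Integrate $f$ over $[0,\pi]$ against
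$$\cos(k+1)\vartheta-\cos(k+3)\vartheta=2\sin\{(k+2)\vartheta\}\sin\vartheta .$$
Polynomials in $u$ of degree at most $k$ contribute zero. By \eqref{cheb}, the term $t$ contributes $\pi\{q^{k+1}/(k+1)-q^{k+3}/(k+3)\}\ge cq^k/k$ in modulus. Since $\sin\vartheta\,d\vartheta\le C|dt|$, we get $\|f\|_1\ge cq^k/k$ for large $r$. Letting $\delta\downarrow0$ in both bounds proves \eqref{pois}.

(2) Here $t_1<0$ and $t=t_1\sum_ju^j$, with $0\le u\le u_0:=1-t_1/t_0<1$. Take $a_j=t_1$ for $j\le k$ and $a_j=0$ otherwise. Then $\|b_\psi'\|_\infty\le Cku_0^k$, which is at most $Cr^{-1/2}$ for a suitable $k\asymp1+\log r$. Now \eqref{basic} and \eqref{series} give the upper bound.

For the lower bound we may assume that $r$ is large, since $\uK\ge c/m$. By the upper bound, the pair in \eqref{near} has $\|\psi\|\le r^{o(1)}$ and $\|f\|_1\le r^{-1/2+o(1)}$. As a function of $u$,
$$f=\sum_j(t_1-a_j)u^j-a$$
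is analytic in the unit disc. By the Cauchy--Schwarz inequality, $|f|\le r^{o(1)}$ on $|u|\le(1+u_0)/2$. Hence $\|f'\|_\infty\le r^{o(1)}$, and
$$\|f\|_\infty^2\le C\|f\|_1(\|f\|_1+\|f'\|_\infty)\le r^{-1/2+o(1)} .$$

Apply the maximum principle to $\log|f|$ on the disc $|u|<(1+u_0)/2$ slit along $[0,u_0]$. The harmonic measure of the slit is bounded below on $|u|\le u_0$, so $|f|\le r^{-c}$ there. Cauchy's estimate gives $|t_1-a_j|\le r^{-c}u_0^{-j}\le|t_1|/2$ for $1\le j\le c'\log r$, with some $c'>0$. By \eqref{series},
$$2m\uK\ge\|\psi\|^2\ge c\sum_{1\le j\le c'\log r}j^{1-\kappa},$$
which has the stated order. $\square$

\pf{Proof of Corollary 3.4.} The upper bounds are in Theorem 3.1. The lower bounds just proved hold for $\uK$ on any admissible interval. Apply them to $\uK(I')$ and use \eqref{low2}. In the Poisson case, let $r\to\infty$ first and then let $I'$ increase to the interior of $I$. $\square$

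\subsection{Proofs of Theorem 3.5 and Proposition 4.1}

\pf{Proof of Theorem 3.5.} Put $B=\sqrt{n_QK}$. We first bound the derivatives of $b$. Let $z$ be a complex number close to $I$, and let $t$ be the nearest point of $I$. Then
$$\int|\psi^*e^{zy}|\,d\nu\le\Big(\int\psi^{*2}e^{ty}d\nu\Big)^{1/2}\Big(\int e^{(2\mathrm{Re}\,z-t)y}d\nu\Big)^{1/2}\le C\|\psi^*\| ,$$
and $|\int e^{zy}d\nu|\ge c$. So $b$ is analytic on a fixed neighbourhood of $I$, where it is bounded by $C(1+\|\psi^*\|)\le C\sqrt r\,B$.

The Chebyshev coefficients of $b$ on $I$ therefore decay geometrically. For some $k\asymp1+\log r$, the truncation at degree $k$ is within $CB$ of $b$ in $C^2(I)$. Markov's inequality for polynomials then gives
$$\|b''\|_\infty\le Ck^2(\|b'\|_\infty+B).$$
The mean value theorem on intervals of length $\epsilon$ gives
$$\|b'\|_\infty\le\omega(b)/\epsilon+\epsilon\|b''\|_\infty\le CB+C\epsilon k^2(\|b'\|_\infty+B).$$
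By assumption $\epsilon k^2\to0$. Thus, eventually, $\|b'\|_\infty\le CB$ and $\|b''\|_\infty\le Ck^2B$. In particular, $\bar b'$ is $Ck^2B$-Lipschitz on $\mathbb R$.

With probability tending to one, no eigenvalue is raised in $\widehat\Sigma$. Expand $\bar b(\widetilde\ba^TW_i)$ around $\eta_i$, replace the sample mean of $XW^Tb'(\eta)$ by its expectation, and apply Lemma A.2. This gives
\begin{equation}\label{lin}
\Sigma^{-1}\widehat\Sigma(\widehat\bg-\bg)=\frac1m\sum_{i\le m}\phi_{1i}+\frac1{n_Q}\sum_{i\le n_Q}\phi_{2i}+O_p(k^2B/n_Q).
\end{equation}
The remainder is $o_p(\sqrt K)$. By Lemma 2.1, the leading term has mean $\Sigma^{-1}\Sigma_{XZ}\bth=o(\sqrt K)$. Its covariance is $V$. Since $E\|\phi_1\|^2\le CmK$ and $\|\phi_2\|\le CB(1+|Y|)$, we have $V=O(K)$.

We next verify Lyapunov's condition after division by $\sqrt K$. The third absolute moments of the $\phi_2$ terms sum to $O(n_Q^{-1/2})$. Those of the terms in $XX^T\bg$ sum to $O(m^{-1/2})$. For the terms in $\psi^*$, Lemma A.1(1) and \eqref{pt} give
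$$\frac{|\psi^*(y)|}{m\sqrt K}\le\sup_{\cT}|p_t(y)-p_s(y)|\le C\min\{1,\epsilon(1+|y|)\}.$$
Splitting at $|Y|=n_Q^{1/4}$ yields
$$mE\Big|\frac{\psi^*(Y)}{m\sqrt K}\Big|^3\le Cn_Q^{-1/4}+Cm\exp(-cn_Q^{1/4})\to0,$$
because $\log m=o(n_Q^{1/4})$.

All these bounds are uniform over $\mathcal Q(\rho)$. Any sequence of targets has a subsequence along which $V/K$ converges. Along it, Lyapunov's theorem applied to \eqref{lin}, with $\widehat\Sigma-\Sigma=o_p(1)$, gives convergence to the corresponding centred normal law. This proves the uniform statement. $\square$

\pf{Proof of Proposition 4.1.} Since $E_t\psi_0=t$, the vectors $X_i\{\psi_0(Y_i)-\bg^TX_i\}$ are i.i.d.\ with mean $E[X\varphi(Z)]=0$. They have finite variance by \eqref{pt}. The central limit theorem and Slutsky's lemma give the result. $\square$

\end{document}
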